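# An Exponential Lower Bound for Edge Orientation in Max-Linear Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `PCstar` algorithm of Améndola, Hollering and Nowell learns the skeleton and unshielded colliders of a max-linear Bayesian network (MLBN) from polynomially many queries when the in-degree is bounded. It then uses independences specific to MLBNs to orient further edges. We ask how far this can be taken when the queries are answered by the conditional independences of the distribution itself. We point out that MLBNs are not generically faithful to $C^*$-separation, and show that the skeleton and collider steps nevertheless remain correct for all weights. Our main result is that orienting every edge determined by conditional independence takes $2^{\Theta(n)}$ queries on $n$ nodes. This holds for in-degree three, generic weights, and adaptive randomized algorithms. In our examples conditional independence determines the entire graph, yet subexponentially many queries orient only an arbitrarily small fraction of its edges.

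## 1. Introduction

Constraint-based causal discovery reconstructs a directed acyclic graph (DAG) from conditional independence (CI) tests. For distributions faithful to d-separation, sparsity makes this task easy. On $n$ nodes of in-degree at most $d$, the PC algorithm [11] performs $O(n^{d+2})$ tests, after which Meek's rules [8] orient every edge whose direction the CI statements determine.

This paper concerns max-linear Bayesian networks, which Gissibl and Klüppelberg [6] introduced to describe how extreme events spread. Given a DAG $\mathcal G$ with positive edge weights $C=(c_{uv})$, the model is

$$X_v=\bigvee_{u\in \operatorname{pa}(v)}c_{uv}X_u\vee Z_v, \tag{1.1}$$

where $\vee=\max$ and the innovations $Z_v$ are independent. These models satisfy CI statements that d-separation misses. Améndola, Klüppelberg, Lauritzen and Tran [3] described them through $*$-separation, its weighted version $C^*$-separation, and an additional tropical eigenvalue condition. The unweighted criterion has the same equivalence classes as d-separation [2].

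Améndola, Hollering and Nowell [1] showed that the weighted criterion carries more information about directions. Their algorithm `PCstar` finds the skeleton and unshielded colliders of the weighted transitive reduction with $O(n^{d+2})$ queries, and orients certain induced cycles that PC leaves undirected. It is natural to ask whether further rules could orient all identifiable edges within a similar budget.

We answer this question for an oracle that reports actual conditional independence. The oracle in [1] reports $C^*$-separation, on the grounds that the two agree outside a null set of weights; see also [4, Theorem 2.2]. That they can disagree is known [3, Section 6]. However, the weights at which they disagree need not form a null set. For a hexagon considered in [1], they disagree for *every* choice of weights (Example 3.3). This does not affect results about the $C^*$-separation oracle, and we show that the first two steps of `PCstar` work with either oracle (Proposition 4.1).

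Our main result, Theorem 5.1, is that the orientation step cannot be completed efficiently. Any algorithm that orients all identifiable edges needs $\Omega(2^{n/4})$ queries and conditioning sets of size $\Omega(n)$, already for $d=3$. The bound is unconditional, and it persists if the algorithm may fail on a null set of weights. Exhaustive testing is therefore optimal up to the constant in the exponent.

The closest earlier lower bounds concern d-separation. They are exponential in the in-degree [9] or in the size of the largest undirected clique of the essential graph [5, 13], and so give no superpolynomial bound for fixed $d$. We borrow from them the idea of hiding a distinguishing statement among many candidates. The new difficulty is to hide it in a graph of bounded in-degree so that no other query reveals anything about its location. We do so by encoding the location in the weights.

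Section 2 fixes notation. Section 3 puts the exact CI criterion into the form we need, and Section 4 applies it to `PCstar`. Section 5 proves the lower bound, and Section 6 discusses its scope.

## 2. Preliminaries

### 2.1. Graph terminology

Let $(\mathcal G,C)$ be a weighted DAG with node set $V$. We write $\operatorname{pa}(v)$ for the parents of $v$, and $\operatorname{De}(v)$ for its descendants together with $v$ itself. A triple $i-k-j$ is *unshielded* if $i$ and $j$ are non-adjacent, and it is a *collider* if $i\to k\leftarrow j$.

We work with logarithms throughout. The *log-weight* of a directed path is the sum of $\log c_{uv}$ over its edges. Let $\beta_{uv}$ be the largest log-weight of a directed path from $u$ to $v$, with $\beta_{vv}=0$, and $\beta_{uv}=-\infty$ if there is no such path. A path attaining $\beta_{uv}$ is *critical*, and $C$ is *generic* if critical paths are unique. With $\xi_v=\log X_v$ and $\zeta_v=\log Z_v$, we have

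$$\xi_v=\max_u(\zeta_u+\beta_{uv}),\qquad \beta_{uk}+\beta_{kv}\le\beta_{uv},\qquad \xi_k+\beta_{kv}\le \xi_v. \tag{2.1}$$

We assume that each $Z_v$ has a positive density on $(0,\infty)$, as Fréchet variables do.

The *weighted transitive reduction* $\mathcal G^{tr}_C$ keeps the edges that are the unique critical path between their endpoints. A critical path from $u$ to $v$ with the largest number of edges lies in $\mathcal G^{tr}_C$. Hence passing to $\mathcal G^{tr}_C$ changes neither $\beta$ nor $X$.

### 2.2. Star separation

Fix $K\subseteq V$. A node $p\notin K$ *reaches* $v\in \operatorname{De}(p)$, written $p\rightsquigarrow v$, if no critical path from $p$ to $v$ has an interior node in $K$. Equivalently,

$$\beta_{pk}+\beta_{kv}<\beta_{pv}\quad\text{for all }k\in K\setminus\{v\}. \tag{2.2}$$

Each node outside $K$ reaches itself. Nodes in $K$ can be reached, but reach nothing. For distinct $z,z'\notin K$, we use two notions.

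- A *fork* is a node $p$ with $p\rightsquigarrow z$ and $p\rightsquigarrow z'$.
- A *link* is a triple $(w,\ell,p)$ with $\ell\in K$, such that $w$ reaches $z$ and $\ell$, and $p$ reaches $\ell$ and $z'$.

We call the nodes $w$ and $p$ *sources*. Forks correspond to the connecting paths of types (a) and (b) in [1]. When there is no fork, links correspond to types (c)–(e). Thus $z$ and $z'$ are *$C^*$-separated* given $K$ exactly when there is neither a fork nor a link.

### 2.3. Conditional distributions

Given $\xi_K=x$, each innovation satisfies

$$\zeta_u\le\hat\zeta_u:=\min_{k\in K}(x_k-\beta_{uk})\in(-\infty,\infty].$$

We say that $u$ *hits* $k\in K\cap\operatorname{De}(u)$ if $\hat\zeta_u+\beta_{uk}=x_k$. The *blocks* of $K$ are the classes of the equivalence relation generated by being hit by a common node. For a block $B$, let $W_B$ be the set of nodes that hit every element of $B$. These sets are pairwise disjoint. We use the following result of Wang and Stoev, stated in logarithmic coordinates.

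**Theorem 2.1** ([12, Theorems 1 and 2]). *For almost every value $x$ of $\xi_K$, each $W_B$ is nonempty and carries a strictly positive probability distribution $\pi_B$ such that the conditional law of $\zeta$ is obtained as follows. Independently for each block, select a node $u\in W_B$ according to $\pi_B$ and set $\zeta_u=\hat\zeta_u$. Then draw all other $\zeta_u$ independently from their original laws conditioned on $\zeta_u<\hat\zeta_u$.*

Nodes with no descendant in $K$ are left out in [12]. They have $\hat\zeta_u=\infty$ and are unaffected by the conditioning.

### 2.4. Causal discovery with an independence oracle

Let $\mathcal I(\mathcal G,C)$ be the set of statements $[I\perp\!\!\!\perp J\mid K]$, with $I,J,K\subseteq V$ disjoint, that hold for $X$. By Proposition 3.2 below, it does not depend on the laws of the innovations.

**Definition 2.2.** An edge $u\to v$ of $\mathcal G^{tr}_C$ is *identifiable* if it belongs to $\mathcal H^{tr}_{C'}$ for every weighted DAG $(\mathcal H,C')$ with $\mathcal I(\mathcal H,C')=\mathcal I(\mathcal G,C)$.

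An *algorithm* receives $V$, asks whether statements of its choice belong to $\mathcal I(\mathcal G,C)$, and outputs a set of directed edges. It may be adaptive and randomized, and its computation is unrestricted.

**Definition 2.3.** An algorithm is *sound for in-degree $d$* if, for every DAG $\mathcal G$ of in-degree at most $d$ and almost every $C$, its output consists of edges of $\mathcal G^{tr}_C$ with probability at least $2/3$. It is *complete for in-degree $d$* if, for every such $\mathcal G$ and almost every $C$, its output contains all identifiable edges with probability at least $2/3$.

## 3. Conditional independence in weighted MLBNs

An exact criterion for conditional independence, phrased with tropical eigenvalues, is given in [3, Theorem 6.18]. To compare different networks we need a form that can be read directly from $\beta$. We derive it from Theorem 2.1.

**Definition 3.1.** For a link $(w,\ell,p)$ between $z$ and $z'$, put $\Delta(v)=\beta_{pv}-\beta_{wv}$. The *values* of the link are $(\Delta(z),\Delta(\ell),\Delta(z'))$. The link is *increasing* if

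$$\Delta(z)<\Delta(\ell)<\Delta(z').$$

The middle value is finite, while the first may be $-\infty$ and the last $+\infty$. Exchanging $z$ with $z'$ and $w$ with $p$ preserves the condition.

**Proposition 3.2.** *The statement $[I\perp\!\!\!\perp J\mid K]$ holds if and only if no pair $z\in I$, $z'\in J$ has a fork or an increasing link given $K$.*

*Proof.* Condition on $\xi_K=x$. Put $\gamma_{uv}=\hat\zeta_u+\beta_{uv}$ for $v\in\operatorname{De}(u)$, and $\gamma_{uv}=-\infty$ otherwise. Let

$$\mu_v=\max_B\min_{u\in W_B}\gamma_{uv},$$

with $\mu_v=-\infty$ if $K=\emptyset$. Say that $u$ *moves* $v$ if $\gamma_{uv}>\mu_v$. One node of each $W_B$ is selected, so almost surely $\xi_v\ge\mu_v$ and

$$\xi_v=\mu_v\vee\max_{u\text{ moves }v}(\zeta_u+\beta_{uv}). \tag{3.1}$$

For $k\in B$ and $u\in W_B$, (2.1) gives $\gamma_{uv}\ge x_k+\beta_{kv}$. Hence $\mu_v\ge x_k+\beta_{kv}$ for all $k\in K$. If $p$ moves $v$, then for every $k\in K\cap \operatorname{De}(p)$,

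$$\hat\zeta_p+\beta_{pv}>x_k+\beta_{kv}\ge\hat\zeta_p+\beta_{pk}+\beta_{kv}.$$

This rules out $p\in K$ and gives (2.2). So *a node that moves $v$ reaches $v$*.

*Dependence gives a fork or an increasing link.* Suppose that no pair has a fork, and that $\xi_I$ and $\xi_J$ are dependent given $x$. The vectors $\zeta_{W_B}$ and the remaining coordinates of $\zeta$ are conditionally independent. By (3.1), some $W_B$ therefore contains a node $w$ moving some $z\in I$ and a node $p$ moving some $z'\in J$.

Choose $\ell\in B$ with no proper ancestor in $B$. If $k\in K\setminus\{\ell\}$ lay on a critical path from $w$ to $\ell$, then

$$x_\ell=\hat\zeta_w+\beta_{wk}+\beta_{k\ell}\le x_k+\beta_{k\ell}\le x_\ell .$$

So $w$ would hit $k$, giving $k\in B$, contrary to the choice of $\ell$. Thus $w\rightsquigarrow\ell$, and likewise $p\rightsquigarrow\ell$.

Since there is no fork, $p$ does not move $z$ and $w$ does not move $z'$. Hence $\gamma_{pz}<\gamma_{wz}$ and $\gamma_{wz'}<\gamma_{pz'}$. Substituting $\hat\zeta_w=x_\ell-\beta_{w\ell}$ and $\hat\zeta_p=x_\ell-\beta_{p\ell}$ shows that the link $(w,\ell,p)$ is increasing.

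*A fork gives dependence.* Let $p$ be a fork for $z,z'$. Consider the point with $\zeta_p=0$, with $\zeta_k=\beta_{pk}+\varepsilon$ for $k\in K\cap\operatorname{De}(p)$, and with all other coordinates equal to $-M$. Take $\varepsilon>0$ small and $M$ large. By (2.2), throughout a neighborhood of this point,

$$\xi_z=\zeta_p+\beta_{pz},\qquad \xi_{z'}=\zeta_p+\beta_{pz'},\qquad \zeta_p<\hat\zeta_p. \tag{3.2}$$

So the event (3.2) has positive conditional probability for a set of values $x$ of positive probability.

Suppose that $\xi_z$ and $\xi_{z'}$ were independent given such an $x$. On the event $\xi_z-\xi_{z'}=\beta_{pz}-\beta_{pz'}$, the variable $\xi_z$ would then almost surely lie in a countable set, namely a translate of the set of atoms of $\xi_{z'}$. This contradicts (3.2), because $\zeta_p$ has no atom below $\hat\zeta_p$.

*An increasing link gives dependence.* We may assume that $z,z'$ have no fork. Let $(w,\ell,p)$ be increasing, and put

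$$\lambda_v=(\beta_{wv}-\beta_{w\ell})\vee(\beta_{pv}-\beta_{p\ell}).$$

At $v=z$ the first term is strictly larger, and at $v=z'$ the second is. Together with (2.1) and (2.2), this gives

$$\lambda_k+\beta_{kv}<\lambda_v\quad\text{for }v\in\{z,\ell,z'\}\text{ and }k\in K\setminus\{v\}.$$

Also $\lambda_\ell=0$ and $\lambda_k\ge\beta_{\ell k}$. Set $\zeta_\ell=0$, set $\zeta_k=\lambda_k+\varepsilon$ for those $k\in K\setminus\{\ell\}$ with $\lambda_k$ finite, and set all other coordinates to $-M$. For small $\varepsilon$ and large $M$, throughout a neighborhood of this point,

$$\xi_\ell=\zeta_\ell,\qquad \xi_k>\xi_\ell+\lambda_k\ \ (k\in K\setminus\{\ell\}),\qquad \xi_z<\xi_\ell+\lambda_z,\qquad \xi_{z'}<\xi_\ell+\lambda_{z'}.$$

On this event $\zeta_\ell=\hat\zeta_\ell$, so almost surely $\ell$ is selected. Since $\ell$ hits only itself, $\{\ell\}$ is a block. Both $w$ and $p$ hit $\ell$. Moreover $\gamma_{wz}=\xi_\ell+\lambda_z>\xi_z\ge\mu_z$, so $w$ moves $z$. Likewise $p$ moves $z'$.

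Fix an $x$ with these properties. Let $U$ and $U'$ be the sets of nodes moving $z$ and $z'$, respectively. They are disjoint because there is no fork. Choose a real number $s$ with $\mu_z<s<\min_{u\in U}\gamma_{uz}$, and choose $s'$ likewise for $z'$.

By (3.1), the event $\xi_z\le s$ says that $\zeta_u\le s-\beta_{uz}$ for all $u\in U$. In particular, no node of $U$ is selected. Theorem 2.1 now gives constants $\theta,\theta'>0$ with

$$\mathbb P(\xi_z\le s\mid x)=\theta\prod_B(1-\pi_B(U)),\qquad \mathbb P(\xi_{z'}\le s'\mid x)=\theta'\prod_B(1-\pi_B(U')),$$

$$\mathbb P(\xi_z\le s,\ \xi_{z'}\le s'\mid x)=\theta\theta'\prod_B\bigl(1-\pi_B(U)-\pi_B(U')\bigr).$$

A node of $W_B$ minimizing $\gamma_{uz}$ does not move $z$, so $\pi_B(U)<1$. Similarly $\pi_B(U')<1$. For $B=\{\ell\}$, both numbers are positive. The joint probability is therefore strictly smaller than the product of the marginals. $\square$

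**Example 3.3.** Consider the hexagon from [1, Example 4.17], oriented as

$$1\to2\leftarrow3,\qquad 1\to6\to5\leftarrow4\leftarrow3.$$

Directed paths are unique, so all weights are generic. Given $\{2,6\}$, the nodes $1$ and $5$ have no fork and exactly one link, $(1,2,3)$. In particular they are never $C^*$-separated. Proposition 3.2 nevertheless gives

$$[1\perp\!\!\!\perp5\mid2,6]\iff c_{16}c_{65}c_{32}\ge c_{12}c_{34}c_{45}. \tag{3.3}$$

The mechanism is simple. If $X_2>c_{12}X_6/c_{16}$, then $X_1$ is too small to have produced $X_2$. Otherwise the inequality in (3.3) implies $c_{34}c_{45}X_3\le c_{65}X_6$, so $X_3$ is too small to affect $X_5$.

By symmetry, $[3\perp\!\!\!\perp5\mid2,4]$ holds exactly when the reverse weak inequality does. Hence *no* MLBN on this DAG is faithful to $C^*$-separation.

## 4. The PCstar algorithm without faithfulness

Recovering a skeleton requires only part of the faithfulness assumption [10]. For MLBNs the required part always holds, and colliders can be detected as well. The next statement is the analogue of [1, Theorem 4.8 and Proposition 4.10] for the independence oracle.

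**Proposition 4.1.** *Let $(\mathcal G,C)$ be any weighted DAG, and take adjacency and parents in $\mathcal G^{tr}_C$.*

1. *Adjacent nodes are dependent given every set. Non-adjacent nodes $i,j$ are independent given $\operatorname{pa}(i)$ or given $\operatorname{pa}(j)$.*
2. *Let $i-k-j$ be unshielded. If it is a collider, then $i,j$ are dependent given every set containing $k$. Otherwise they are independent given $\operatorname{pa}(i)\cup\operatorname{pa}(j)\cup\{k\}$, and given at least one of $\operatorname{pa}(i)\cup\{k\}$ and $\operatorname{pa}(j)\cup\{k\}$.*

*Consequently, $\mathcal I(\mathcal G,C)$ determines the skeleton and unshielded colliders of $\mathcal G^{tr}_C$. For fixed in-degree $d$, they can be found with $O(n^{d+2})$ queries.*

*Proof.* If $i\to j$ lies in $\mathcal G^{tr}_C$, then $i$ is a fork for every conditioning set.

Let $i,j$ be non-adjacent, named so that $i\notin\operatorname{De}(j)$. Suppose that $K$ contains $\operatorname{pa}(j)$ and avoids $\operatorname{De}(j)\cup\{i\}$. Every proper ancestor of $j$ has a critical path to $j$ inside $\mathcal G^{tr}_C$, so only $j$ reaches $j$. Since $j$ reaches neither $i$ nor a node of $K$, there is no fork or link. This proves all the independence claims, because the middle node of a non-collider is a parent of $i$ or of $j$.

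If $i\to k\leftarrow j$ and $k\in K$, then $(i,k,j)$ is a link. It is increasing because $\beta_{ji}+\beta_{ik}<\beta_{jk}$ and $\beta_{ij}+\beta_{jk}<\beta_{ik}$.

Finally, there are $O(n^2)$ pairs and $O(dn^2)$ unshielded triples. For each, it suffices to try $O(n^d)$ candidate parent sets. $\square$

The additional independences can orient edges that $C^*$-separation cannot.

**Example 4.2.** In Example 3.3, $C^*$-separation does not determine the direction of $1-6$ [1, Example 4.17]. Suppose that the inequality in (3.3) holds. By Proposition 4.1, the reduction of any network with the same CI statements is a hexagon with the same two colliders. If it contained $6\to1$, let $p$ be the tail of the edge between $3$ and $4$. Given $\{2,6\}$, the link $(1,2,p)$ between $1$ and $5$ would have outer values $-\infty$ and $+\infty$, contradicting $[1\perp\!\!\!\perp5\mid2,6]$. So $1\to6$ is identifiable.

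## 5. A lower bound for edge orientation

We now show that information of this kind can be exponentially hard to find.

**Theorem 5.1.** *Let $m,L\ge1$ and $n=4m+L+7$. There is a DAG $\mathcal G$ with $n$ nodes, $9m+L+10$ edges and maximal in-degree three, containing a directed path $P$ with $L$ edges, that has the following property. For every algorithm that is sound for in-degree three and makes at most $Q$ queries on $n$ nodes, there is a non-null set of generic weights $C$ such that:*

1. *$\mathcal G^{tr}_C=\mathcal G$, and every edge of $\mathcal G$ is identifiable;*
2. *on $(\mathcal G,C)$, the probability that the output contains any edge of $P$ is at most $\frac13+Q2^{-m}$.*

*If the algorithm only conditions on sets of size at most $m+2$, the bound in (2) improves to $\frac13$, regardless of $Q$.*

**Corollary 5.2.** *For every $d\ge3$ and $n\ge12$, the least worst-case number of queries of an algorithm that is sound and complete for in-degree $d$ lies between*

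$$\tfrac1{12}\,2^{\lfloor n/4\rfloor}\qquad\text{and}\qquad\tbinom n2\,2^{n-2}.$$

*Moreover, fix $0<\varepsilon<1$ and let $n$ be large. For every sound algorithm making at most $2^{\varepsilon n/11}$ queries, there is a network of in-degree three in which all edges are identifiable, but the algorithm finds at most an $\varepsilon$ fraction of them with probability at least $1/2$.*

Both statements are proved at the end of the section.

### 5.1. The construction

The nodes are $i,j,h,k$, the nodes $u_0,\dots,u_m$ and $v_0,\dots,v_m$, and the elements of

$$A=\{a_1,b_1,\dots,a_m,b_m\},\qquad Y=\{y_0,\dots,y_L\}.$$

We write $q=y_L$. A *code* is a set $T\subset A$ containing exactly one of $a_t,b_t$ for each $t$. There are $2^m$ codes.

The following table defines $(\mathcal G,C_T)$. An edge from $q$ to a node of $A$ has log-weight $+1$ if that node is in $T$, and $-1$ otherwise.

| Node | Parents, with log-weights in parentheses |
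|---|---|
| $i$, $y_0$ | none |
| $y_s$, $1\le s\le L$ | $y_{s-1}\ (0)$ |
| $h$ | $q\ (0)$ |
| $a_t$ | $i\ (-10),\quad q\ (\pm1)$ |
| $b_t$ | $i\ (-10),\quad q\ (\pm1),\quad a_t\ (-3)$ |
| $u_0$ | $i\ (0),\quad q\ (0)$ |
| $u_t$, $1\le t\le m$ | $u_{t-1}\ (0),\quad a_t\ (-5)$ |
| $k$ | $u_m\ (0),\quad h\ (1)$ |
| $v_0$ | $i\ (-2),\quad q\ (10),\quad y_0\ (20)$ |
| $v_t$, $1\le t\le m$ | $v_{t-1}\ (0),\quad b_t\ (0)$ |
| $j$ | $k\ (0),\quad v_m\ (0)$ |

Let $P$ be the path $y_0\to\dots\to y_L$. The network $(\mathcal G',C'_T)$ is obtained by reversing $P$ and exchanging the log-weights of $q\to v_0$ and $y_0\to v_0$. It is again a DAG of maximal in-degree three.

To obtain open sets of weights, we finally add a number $\eta_e$ to the log-weight of each edge $e$ of the common skeleton. We use the same vector $\eta$ in all $2^{m+1}$ networks and require $\sum_e|\eta_e|<1/4$. Numerical values below are displayed for $\eta=0$. A difference of two path log-weights changes by less than $1/4$, so all strict inequalities between displayed values persist.

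Put

$$O=V\setminus Y,\qquad D=\{v_0,\dots,v_m,j\},\qquad N=A\cup\{u_0,\dots,u_m,h,k\},$$

so that $O=\{i\}\cup N\cup D$. We call $u_0\to\dots\to u_m\to k\to j$ the *upper track* and $v_0\to\dots\to v_m\to j$ the *lower track*. In every one of the networks, the critical paths are as follows.

- From $i$, they go to $A$ by single edges, to $u_t$, $k$ and $j$ along the upper track from $u_0$, and to $v_t$ along the lower track from $v_0$.
- From $q$, they go to $A$ and $h$ by single edges, to $u_t$ along the upper track from $u_0$, to $k$ through $h$, and to $D$ by the edge $q\to v_0$ followed by the lower track.
- From $y_0$, they go to $D$ by the edge $y_0\to v_0$ followed by the lower track.
- From $a_t$ to $j$, the critical path is $a_t\to b_t\to v_t\to\dots\to v_m\to j$.

Any other critical path from $Y$ to $O$ runs along $Y$ to its last node and continues as above. For all remaining pairs there is at most one directed path.

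For $\eta=0$, each critical path beats every competitor by at least $1$. Hence all our weights are generic. Every edge is critical, so each network is its own weighted transitive reduction.

### 5.2. The hidden statements

The pair $i,j$ acts as a combination lock. When $q$ and the lower track are left unconditioned, a separating set must contain one of $a_t,b_t$ for every $t$, and the code decides which one is allowed.

**Definition 5.3.** A *key for $T$* is a set $T\cup\{h,k\}\cup Y_0$ with $\emptyset\ne Y_0\subseteq Y\setminus\{q\}$.

**Lemma 5.4.** *Let $K$ be disjoint from $\{i,q\}\cup D$. Then $[i\perp\!\!\!\perp j\mid K]$ holds in $(\mathcal G,C_T)$ if and only if $K$ is a key for $T$. When $K$ is a key for $T$, the statement fails in $(\mathcal G',C'_T)$.*

*Proof.* Note that $q\rightsquigarrow j$. Suppose that the statement holds in $(\mathcal G,C_T)$, so there is no fork and no increasing link. We deduce the following in order.

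1. No $u_t$ lies in $K$. Otherwise the first such node gives a link $(i,u_t,q)$ with values $(-\infty,0,10)$.
2. We have $k\in K$. Otherwise $i$ is a fork.
3. We have $h\in K$. Otherwise $(i,k,q)$ is a link with values $(-\infty,1,10)$.
4. No $r\in A\setminus T$ lies in $K$. Otherwise $(i,r,q)$ is a link with values $(-\infty,9,10)$.
5. For each $t$, the set $K$ contains $a_t$ or $b_t$. Otherwise $(i,k,a_t)$ is a link with values $(-\infty,-5,-3)$. Hence $K\cap A=T$.
6. The set $K$ meets $Y$. Otherwise, for $r\in T$, the triple $(i,r,y_0)$ is a link with values $(-\infty,11,20)$.

So $K$ is a key for $T$.

Conversely, let $K$ be a key for $T$. Only $i$ reaches $i$, and $i$ does not reach $j$, so there is no fork. Any link has the form $(i,\ell,p)$, where $\ell\in T\cup\{k\}$ and $p\notin K$ is an ancestor of $\ell$ that reaches $j$.

The nodes $i$ and $u_t$ do not reach $j$, because $k\in K$. Nor does $a_t$, because $a_t\in K$ or $b_t\in K$. Hence $p\in Y$. Since $h\in K$, we have $\ell\ne k$, so $\ell\in T$. Since $K$ meets $Y$, we have $p\ne y_0$. The values of the link are therefore $(-\infty,11,10)$, and it is not increasing.

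In $(\mathcal G',C'_T)$, any $r\in T$ gives a link $(i,r,q)$ with values $(-\infty,11,20)$. $\square$

### 5.3. All other statements

The main step is to show that no other query reveals anything about the code or the direction of $P$.

**Proposition 5.5.** *The set $\mathcal I_0=\mathcal I(\mathcal G',C'_T)$ does not depend on $T$. Among statements about two single nodes, $\mathcal I(\mathcal G,C_T)$ and $\mathcal I_0$ differ exactly in the statements $[i\perp\!\!\!\perp j\mid K]$ with $K$ a key for $T$.*

*Proof.* Fix $K$ and distinct $z,z'\notin K$. A *segment* is a connected component of the path on $Y$ after deleting $K$. Its *top* is its first node in the orientation under consideration.

Let $D_K$ be the set of nodes of $D$ that are not preceded on the lower track by a node of $K$. Let $N_K$ be the set of $r\in N$ such that the critical path from $q$ to $r$ has no interior node in $K$. For a segment $S$, define

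$$R(S)=\begin{cases}S\cup D_K\cup N_K&\text{if }q\in S,\\ S\cup D_K&\text{if }y_0\in S\text{ and }q\notin S,\\ S&\text{otherwise.}\end{cases}$$

These sets are the same in all the networks. The list of critical paths gives two facts.

- **(F1)** For $w\in O$, the numbers $\beta_{wr}$ and the set of nodes reached by $w$ are the same in all the networks.
- **(F2)** In every network, the top of $S$ reaches all of $R(S)$. Outside $R(S)$, a node of $S$ can reach only the node of $Y\cap K$ immediately following $S$.

*Step 1: forks, and links with both sources in $O$ or both in $Y$.* By (F2), there is a fork in $Y$ exactly when $z$ and $z'$ lie in a common set $R(S)$. Together with (F1), this shows that a fork exists in all the networks or in none. From now on, assume that there is none.

By (F1), the increasing links with both sources in $O$ are the same in all the networks.

Suppose that a link has both sources in $Y$. They lie in different segments, as there is no fork. By (F2), these are segments $S^-\ni y_0$ and $S^+\ni q$, and the middle node lies in $D_K\cap K$. Name the endpoints so that $z\in R(S^-)$ and $z'\in R(S^+)$. Neither lies in $D_K$, again because there is no fork. So

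$$S^-\neq S^+,\qquad D_K\cap K\ne\emptyset,\qquad z\in S^-,\qquad z'\in S^+\cup N_K .$$

These conditions do not depend on the network. Whenever they hold, the tops of $S^-$ and $S^+$ are the sources of a link. Its values are $(-\infty,-10,0)$ on $\mathcal G$ and $(0,10,+\infty)$ on $\mathcal G'$, so it is increasing in every network.

We may therefore assume that the only possible increasing links are *mixed*, with one source in $O$ and one in $Y$.

*Step 2: mixed links.* We allow both orders of the pair $z,z'$, and always let the source in $O$ be the one that reaches $z$. A *candidate* is a triple $(w,\ell,S)$, with $w\in O$, $\ell\in K$ and $S$ a segment, such that

$$w\rightsquigarrow z,\qquad w\rightsquigarrow\ell,\qquad \ell,z'\in R(S).$$

Candidates do not depend on the network. Since $\ell\in O$, the segment of a candidate contains $y_0$ or $q$. By (F2), every mixed link $(w,\ell,p)$ gives a candidate with $p\in S$. Conversely, every candidate gives a link in which $p$ is the top of $S$.

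For $r\in\operatorname{De}(w)$, put

$$\tau_w(r)=\beta_{qr}-\beta_{wr},\qquad \sigma_w(r)=\tau_w(r)+10\cdot\mathbf 1_D(r),$$

where $\beta$ is computed in $(\mathcal G,C_T)$. Set both functions to $+\infty$ outside $\operatorname{De}(w)$. The values of $\tau_w$ on $\operatorname{De}(w)$ are:

| $w$ | Outside $D$ | In $D$ |
|---|---|---|
| $i$ | $i:-\infty;\quad u_s:0;\quad k:1;\quad A\setminus T:9;\quad T:11$ | $j:10;\quad v_s:12$ |
| $a_t$ | $a_t:\pm1;\quad b_t:2\text{ or }4;\quad u_s:5;\quad k:6$ | $13$ |
| $b_t$ | $b_t:\pm1$ | $10$ |
| $u_t$ | $u_s:0;\quad k:1$ | $10$ |
| $h$ | $h:0;\quad k:0$ | $9$ |
| $k$ | $k:1$ | $10$ |
| $w\in D$ | none | $10$ |

Only values at nodes of $A$ depend on $T$, whatever $\eta$ is. The table gives three facts.

- **(F3)** On $\operatorname{De}(w)$, the function $\sigma_w$ ranks every node of $D$ above every node outside $D$. The same order results if the shift $10$ is replaced by any number greater than $9$.
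- **(F4)** The comparison of two nodes under $\sigma_w$ depends on $T$ only if $w=i$ and both nodes lie in $A$.
- **(F5)** The functions $\tau_w$ and $\sigma_w$ compare two nodes differently only if $w=i$, one node is $j$, and the other is some $r\in T$. In that case $\tau_i(j)<\tau_i(r)$ and $\sigma_i(r)<\sigma_i(j)$.

Call a candidate *$\tau$-increasing* if $\tau_w(z)<\tau_w(\ell)<\tau_w(z')$, and define *$\sigma$-increasing* likewise. For a mixed link $(w,\ell,p)$, the function $\Delta$ on $\{z,\ell,z'\}$ has one of three forms, up to an additive constant.

- On $\mathcal G$ with $p\ne y_0$, we have $q\in S$ and $\Delta=\tau_w$.
- On $\mathcal G$ with $p=y_0$, and on $\mathcal G'$ with $p=q$, we have $\Delta=\tau_w+\delta\mathbf 1_D$ with $\delta>9$.
- On $\mathcal G'$ with $p\ne q$, we have $\ell\in D$ and $z'\in D\cup Y$. Here $\Delta=\sigma_w$, except that $\Delta(z)=-\infty$ if $z\notin D$.

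By (F3), in the last two cases the link is increasing exactly when its candidate is $\sigma$-increasing. We conclude:

- **(a)** On $\mathcal G'$, the pair is dependent if and only if some candidate is $\sigma$-increasing.
- **(b)** If the pair is dependent on $\mathcal G$, then some candidate is $\sigma$-increasing, or some candidate with $q\in S$ is $\tau$-increasing.
- **(c)** If a $\sigma$-increasing candidate has $y_0\in S$ or is also $\tau$-increasing, then the pair is dependent on $\mathcal G$.

*Step 3: independence of the code.* We claim that

$$\text{a candidate with }w=i\text{ and }q\in S\text{ has }z,z'\notin A. \tag{5.1}$$

Indeed, $i$ reaches all of $A$, and $A\subseteq R(S)$. If $z'\in A$, then $i$ is a fork. If $z\in A$, then the top of $S$ is a fork.

Suppose that whether a candidate is $\sigma$-increasing depends on $T$. By (F4), we have $w=i$, $\ell\in A$, and one of $z,z'$ in $A$. But $\ell\in A\cap R(S)$ forces $q\in S$, contradicting (5.1). By (a) and Proposition 3.2, the set $\mathcal I(\mathcal G',C'_T)$ does not depend on $T$.

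*Step 4: comparison of the two orientations.* Consider a candidate with $q\in S$ that is increasing in exactly one of the two senses. By (F5) and (5.1), it has $w=i$ and $\ell\in T$. Moreover, $z=j$ if it is only $\tau$-increasing, and $z'=j$ if it is only $\sigma$-increasing.

Suppose first that the pair is dependent on $\mathcal G$ but independent on $\mathcal G'$. By (a) and (b), there is a candidate with $q\in S$, $w=i$ and $z=j$. Since $i\rightsquigarrow j$, the upper track avoids $K$. Since there is no fork, $j\notin R(S)$, so the lower track meets $K$. Let $v_t$ be its first node in $K$.

Now $i$ reaches every node of $R(S)\cap\operatorname{De}(i)$. As $i$ is not a fork, $z'\notin\operatorname{De}(i)$. Thus $(i,v_t,S)$ is a candidate with $\sigma_i$-values $(20,22,+\infty)$. This contradicts (a).

Suppose next that the pair is dependent on $\mathcal G'$ but independent on $\mathcal G$. By (a) and (c), some $\sigma$-increasing candidate is not $\tau$-increasing and has $y_0\notin S$. Hence $q\in S$, $w=i$ and $z'=j$. Since $j\in R(S)$, the set $K$ avoids $D$.

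Every node reached by $i$, except possibly $i$ and $k$, now lies in $R(S)$. The absence of forks gives $z\in\{i,k\}$. It also excludes $z=k$, because $k\to j$ is a critical edge. So the pair is $i,j$, and $K$ is a key for $T$ by Lemma 5.4. The same lemma shows that every key for $T$ does produce a difference. $\square$

**Remark 5.6.** For $L=1$, the networks $(\mathcal G,C_T)$ and $(\mathcal G',C'_T)$ differ in exactly one pairwise CI statement. For every $L$, Steps 1 and 2 show that they have the same $C^*$-separations.

### 5.4. Identifiability

It remains to show that the hidden statements determine the direction of $P$ among all weighted DAGs.

**Lemma 5.7.** *Every edge of $(\mathcal G,C_T)$ is identifiable.*

*Proof.* Take a network with the same CI statements, and replace it by its weighted transitive reduction $\mathcal H$. By Proposition 4.1, $\mathcal H$ has the skeleton and unshielded colliders of $\mathcal G$. Every edge of $\mathcal G$ lies in an unshielded collider, except the edges $a_t\to b_t$ and those of the path $y_0\to\dots\to q\to h$.

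The statement $[a_t\perp\!\!\!\perp j\mid i,q,b_t]$ holds in $(\mathcal G,C_T)$. Indeed, $a_t$ is the only node reaching $a_t$ or $b_t$, and it reaches none of $i,q,j$. If $\mathcal H$ contained $b_t\to a_t$, then all three conditioning nodes would be parents of $a_t$. Since $j$ is a descendant of $a_t$ along the upper track, $a_t$ would be a fork. Hence $a_t\to b_t$ lies in $\mathcal H$.

The consecutive triples of the path $y_0-\dots-q-h$ are unshielded non-colliders. In $\mathcal H$, this path is therefore directed away from a single root. We show that the root is $y_0$.

Suppose that the root is $y_s$ with $0<s<L$. A critical path from $y_s$ to $v_0$ in $\mathcal H$ passes through some $y\in\{y_0,q\}$. Given $\{y\}$, only $y_s$ reaches $y_s$, and no ancestor of $y$ reaches $v_0$. So $[y_s\perp\!\!\!\perp v_0\mid y]$ holds. In $(\mathcal G,C_T)$ this statement fails, since $y_s$ is a fork when $y=y_0$, and $y_0$ is a fork when $y=q$.

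Suppose that the root is $q$ or $h$, and put $K=T\cup\{h,k\}$. By Lemma 5.4, the nodes $i,j$ are dependent given $K$ and independent given $K\cup\{y_0\}$. Take a fork or increasing link for $i,j$ given $K$ in $\mathcal H$. Its sources lie outside $Y\setminus\{q\}$, because the nodes of that set have no descendants in $K\cup\{i\}$.

A path from such a source with $y_0$ in its interior contains $q\to\dots\to y_0\to v_0$. It cannot be critical, because the edge $q\to v_0$ is the unique critical path between its endpoints in $\mathcal H$. So the fork or increasing link survives when $y_0$ is added to $K$, a contradiction. Therefore $\mathcal H=\mathcal G$. $\square$

### 5.5. Counting queries

*Proof of Theorem 5.1.* The node and edge counts follow from the table in Section 5.1, and Lemma 5.7 gives (1) for every $T$ and $\eta$.

In logarithmic coordinates, each of the finitely many maps $\eta\mapsto C_T$ and $\eta\mapsto C'_T$ is a translation. So for almost every admissible $\eta$, the soundness guarantee holds on all the networks $(\mathcal G',C'_T)$. Fix such an $\eta$, and run the algorithm with the oracle $\mathcal I_0$. No edge of $P$ belongs to $\mathcal G'$, so the output contains one with probability at most $1/3$.

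Say that this run *finds* $T$ if one of its conditioning sets is a key for $T$. A set is a key for at most one code. Hence the run finds at most $Q$ codes, and some code $T$ is found with probability at most $Q2^{-m}$.

By Proposition 3.2, the answer to a query $[I\perp\!\!\!\perp J\mid K]$ is determined by the pairwise statements with the same $K$. By Proposition 5.5, the oracles $\mathcal I_0$ and $\mathcal I(\mathcal G,C_T)$ therefore agree unless $K$ is a key for $T$. With the same random choices, the two runs coincide unless $T$ is found. This proves (2).

Every key has at least $m+3$ elements, so an algorithm restricted to smaller conditioning sets finds no code. Finally, a suitable code exists for almost every $\eta$, and there are finitely many codes. One code thus works for a non-null set of $\eta$, which gives a non-null set of weights. $\square$

*Proof of Corollary 5.2.* Take $m=\lfloor n/4\rfloor-2$ and $L=n-4m-7\ge1$. Completeness and Theorem 5.1 give $\frac23\le\frac13+Q2^{-m}$, which is the lower bound. For the upper bound, ask all pairwise queries. By Proposition 3.2 they determine $\mathcal I(\mathcal G,C)$, and hence the identifiable edges.

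For the last claim, take $m=\lfloor\varepsilon n/10\rfloor$ and $L=n-4m-7$. For large $n$ we have $Q2^{-m}\le1/6$. The $9m+10$ edges outside $P$ then form at most an $\varepsilon$ fraction of all $n+5m+3$ edges. $\square$

## 6. Outlook

With an independence oracle, the skeleton and unshielded colliders of a reduced MLBN can be found with $O(n^{d+2})$ queries for all weights. Corollary 5.2 shows that no bound of the form $n^{f(d)}$ is possible for complete orientation, whatever rules are added to `PCstar`.

The lower bound concerns access to the distribution through CI tests. It does not apply to the $C^*$-separation oracle, which cannot distinguish our networks at all. Nor does it restrict methods that use the atoms of the ratios $X_v/X_u$, which identify the weighted transitive reduction [7]. Our result gives a reason to combine such methods with constraint-based ones.

Three questions remain open. The first is the case of in-degree two. The second is the case of bounded total degree, since the nodes $i$ and $q$ in our construction have many children. The third is the optimal constant in the exponent, which we have placed between $1/4$ and $1$.
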